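# Learning Potts Models Beyond $q=4$: Higher Nishimori Points Without Multicriticality

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the square-lattice $q$-state Potts model under Gaussian bond measurements of strength $\Delta$, Patil *et al.* argue that, when $2<q\le4$, the paramagnetic, ferromagnetic and 'spin-glass' phases meet at the *higher* Nishimori point $\beta=\Delta=\beta_c$. We prove that this identification extends to no larger $q$. For every $q\ge5$, with spins drawn from the disordered state at $\beta\le\beta_c$ close to $\beta_c$, the Edwards-Anderson correlator decays faster than any power up to a measurement strength strictly above $\beta_c$. For large $q$ we locate the learning threshold, $\Delta_c(\beta)/\beta_c=2+O(1/\sqrt{\ln q})$, uniformly in $0\le\beta\le\beta_c$. The proofs use no replica limit. Their main ingredient is a way of leaving the higher Nishimori line, in a frustrated posterior, without a high-temperature or large-$q$ assumption.

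## I. Introduction

Noisy measurements of the bonds of a spin model can reveal the relative orientation of distant spins, even when the model has no long-range order. The onset of this ability is a learning transition. The same transition occurs when a deformed toric code is measured according to Born's rule [2, 3]. Its location is hard to determine, because conditioning on the outcomes produces a frustrated model with correlated disorder.

For Gaussian measurements there is one exactly tractable line, the higher Nishimori line $\beta=\Delta$. It was found for the Ising model in Refs. [4, 5] and for the Potts model in Ref. [1]. On it, for every $q$, the Edwards-Anderson (EA) correlator

$$Q(x,y)=\overline{|\langle\omega_x\omega_y^{-1}\rangle_{\vec m}|^2}$$

equals the spin correlator of the unmeasured model. Adapting an argument of Le Doussal and Harris [6], Ref. [1] concludes that for $2<q\le4$ the three phases meet at

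$$\beta=\Delta=\beta_c=\tfrac1q\ln(1+\sqrt q).$$

It leaves the phase diagram for $q>4$ open.

Since the identity holds for all $q$, one may hope that it locates the learning threshold for all $q$. The identity cannot settle this. Weakening the measurement can only decrease $Q$, so the region $\Delta\le\beta<\beta_c$ is paramagnetic, but this gives no upper bound on $Q$ for $\Delta>\beta$. Here we obtain such a bound.

### Summary of Results

Both theorems concern $\mathbb Z^2$ and the Gaussian protocol of Ref. [1]. The spins are drawn from the disordered (free) Gibbs state, which is the only Gibbs state when $\beta<\beta_c$. Distances are taken in the maximum norm. We define the learning threshold by

$$\Delta_c(\beta)=\sup\{\Delta:\ Q(x,y)\to0\text{ as }|x-y|\to\infty\}.$$

**Theorem 1.** *For every integer $q\ge5$ there are $\delta,c,C>0$ such that*

$$Q(x,y)\le C\exp(-c|x-y|^{1/3})$$

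*whenever $\beta_c-\delta\le\beta\le\beta_c$ and $\Delta\le\beta_c+\delta$. In particular, $\Delta_c(\beta)\ge\beta_c+\delta$ for these $\beta$.*

Thus neither a 'spin-glass' phase nor a phase with power-law EA correlations touches the higher Nishimori point. The range $q\le4$ of Ref. [1] cannot be enlarged.

**Theorem 2.** *There are absolute constants $C_0,q_0$ such that, for $q\ge q_0$ and $0\le\beta\le\beta_c$:*

*(a) if $\sqrt{q\Delta}\le\sqrt{\ln q}-C_0$, then $Q(x,y)\le C(q)\,e^{-|x-y|}$;*

*(b) if $\sqrt{q\Delta}\ge\sqrt{\ln q}+C_0$, then $Q(x,y)\ge1/2$ for all $x,y$.*

*Consequently $\Delta_c(\beta)/\beta_c=2+O(1/\sqrt{\ln q})$.*

The closest earlier results are the identities on the line itself [1, 4, 5] and their combination with correlation inequalities [7]. For independent spins ($\beta=0$), learning under strong measurements was proved in Ref. [8]. Information percolation [9] excludes learning at $\beta=0$ only for $q\Delta$ of order one. Non-rigorous estimates of $\beta=0$ thresholds appear in Ref. [10]. The factor of two has a familiar mean-field counterpart in the failure of the second moment method for the random energy model [11] and for synchronization over large groups [12].

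## II. Learning Setup

### A. Bayesian inference protocol

Write $\omega_x=e^{2\pi i\sigma_x/q}$ with $\sigma_x\in\mathbb Z_q$. Orient the bonds rightwards and upwards, and let $d\sigma_e$ be the spin difference along $e$. Put

$$K=q\beta,\qquad\lambda=q\Delta,\qquad K_c=\ln(1+\sqrt q).$$

The prior $\pi_K$ is the free state with weight $\exp(K\sum_e\mathbf 1[d\sigma_e=0])$.

The protocol of Ref. [1] has likelihood $\exp(-\frac\Delta2\sum_{r=1}^{q-1}|m_r-(\omega_x\omega_y^{-1})^r|^2)$ on each bond, with $m_{q-r}=m_r^*$. After adding a coordinate of pure noise, Fourier transforming and rescaling, the outcome is

$$m_e=\lambda\,\mathbf e_{d\sigma_e}+\sqrt\lambda\,\xi_e\in\mathbb R^{\mathbb Z_q}.\tag{1}$$

Here $\mathbf e_g$ are the coordinate vectors and the $\xi_e$ are independent standard Gaussian vectors.

We use two reductions. First, $Q$ is nondecreasing in $\lambda$, since a weaker measurement can be simulated by adding noise. Second, an upper bound on $Q$ that holds in all large free boxes also holds on $\mathbb Z^2$. To see this, condition on finitely many outcomes, let the box grow, and apply martingale convergence.

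### B. Quantum measurement protocol

Under the dictionary of Ref. [1], $\omega_x\omega_y^{-1}$ is an open $Z$ string in the deformed $\mathbb Z_q$ toric code. The correlator $Q$ is the Born average of the squared modulus of its post-measurement expectation value. Both theorems therefore apply directly to this quantity.

### C. The unmeasured model

We use the Edwards-Sokal coupling and the standard monotonicity, Markov and finite-energy properties of the random-cluster model [13]. Let $\pi=\pi_{K_c}$, and let $\phi$ be the free random-cluster measure on $\mathbb Z^2$ at $K_c$. It dominates the free measure on any subgraph at any $K\le K_c$. For $q\ge5$ we need four published facts.

**(F1)** There is $\mu\in(0,1]$ with $\phi(0\text{ is connected to distance }n)\le e^{-\mu n}$. The inverse correlation length along the diagonal, per unit $\ell^1$ distance, is $\frac12\ln q+O(1)$ [14]. By the FKG inequality and reflection, $\phi(0\leftrightarrow x)\le q^{-|x|/3}$ for large $q$.

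**(F2)** Every Gibbs state at $K_c$ is a mixture of $\pi$ and the $q$ ordered states [15]. The ordered states have a strictly larger density of bonds with $d\sigma_e=0$, because the wired and free random-cluster measures differ [14].

**(F3)** The measure $\phi$ is a translation-equivariant function of independent identically distributed variables [16]. So is $\pi$, since all clusters are finite.

**(F4)** For a finite-range interaction with finitely many spin values, the empirical field in a box obeys a large deviation upper bound of volume order, uniformly in boundary conditions. The rate function is lower semicontinuous and vanishes only on Gibbs states [17].

## III. Two-Replica Theory and the Higher Nishimori Line

In Secs. III and IV and the appendices, $q\ge5$ is fixed, and constants may depend on it.

### A. Gauge-invariant formulation

Draw $\tau\sim\pi_K$ and independent uniform spins $\sigma'$. Set

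$$\sigma=\sigma'+\tau,\qquad J_e=K\mathbf e_{d\sigma'_e}+\lambda\mathbf e_{d\sigma_e}+\sqrt\lambda\,\xi_e.$$

Call this law $P_{K,\lambda}$. In a finite free box, expanding the Gaussian cancels the Boltzmann weight of $\tau$. The density of $(J,\sigma,\sigma')$ is therefore proportional to

$$\exp\sum_e\Big[-\frac{|J_e|^2}{2\lambda}+J_e(d\sigma_e)+\frac K\lambda J_e(d\sigma'_e)\Big].\tag{2}$$

Given $J$, the law of $\sigma$ is the Gibbs measure $\langle\cdot\rangle_J$ with weight $\exp\sum_eJ_e(d\sigma_e)$. This is the posterior of $\tau$, gauge transformed by $\sigma'$. Hence

$$Q(x,y)=E_{K,\lambda}|\langle\omega_x\omega_y^{-1}\rangle_J|^2.$$

At $\lambda=K$ the two replicas enter symmetrically. This is the structure found in Refs. [1, 4, 5]; a related two-temperature form appears in Ref. [18]. We write $P$ and $E$, without subscripts, for the infinite-volume law at $K=\lambda=K_c$.

### B. Random-cluster expansion of a single posterior

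Fix the radius $r=|J_e|$ and average over the direction of $J_e$. By permutation symmetry,

$$\operatorname{avg}\,e^{J_e(g)+J_e(g')}=a(r)+b(r)\delta_{gg'},\qquad a>0,\quad b\ge0.$$

Attach to each bond a coin $\kappa_e\in\{0,1\}$ of mean $a/(a+b/q)$, independently of everything else given the radii. Define

$$f_e^0=\frac{\kappa_e}q\sum_ge^{J_e(g)},\qquad f_e^1(g)=e^{J_e(g)}-f^0_e.$$

Note that $f^0_e$ does not depend on the spins. Averaging over direction and coin gives

$$\operatorname{avg}f^0f^0=a,\qquad\operatorname{avg}f^0f^1(g)=0,\qquad\operatorname{avg}f^1(g)f^1(g')=b\,\delta_{gg'}.\tag{3}$$

For a set $\mathcal E$ of bond configurations $\zeta$, with $\zeta_e\in\{0,1\}$, put

$$\Pi_{\mathcal E}(\sigma)=\sum_{\zeta\in\mathcal E}\prod_ef_e^{\zeta_e}(d\sigma_e)\,e^{-J_e(d\sigma_e)}.$$

The two possible factors on a bond sum to one. So $\Pi$ is a signed product measure of total mass one, and $\Pi_{\mathcal E}$ involves only the bonds on which $\mathcal E$ depends.

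Under $P_{K,K}$ we also define a genuine random configuration $\zeta$. Open each bond with $d\tau_e=0$ with probability $b/(a+b)$, and close all others. The averages of $a$ and $a+b$ under the centered Gaussian in Eq. (2) are $e^K$ and $e^{2K}$. Given $\tau$, such a bond is therefore open with probability $1-e^{-K}$, and $(\tau,\zeta)$ is the Edwards-Sokal coupling.

**Lemma 1.** *Work in a finite free box, and let $\mathcal E$ depend only on the bonds of a set $D$. Let $h(\sigma)\ge0$ be allowed to depend on $J$ outside $D$ and on the radii in $D$. Then*

$$E_{K,K}|\langle\omega_0\Pi_{\mathcal E}h\rangle_J|^2\le E_{K,K}[h(\sigma)h(\sigma')\mathbf 1_{\mathcal E}(\zeta)].$$

*Proof.* Write the square using both replicas and insert the density (2). The bonds of $D$ contribute $\sum_{\zeta,\zeta'\in\mathcal E}\prod_ef^{\zeta_e}_e(d\sigma_e)f^{\zeta'_e}_e(d\sigma'_e)$. By Eq. (3), averaging over directions and coins in $D$ leaves only $\zeta=\zeta'$, with the weight of the configuration just defined. The left side thus equals $E_{K,K}[e^{2\pi i\tau_0/q}h(\sigma)h(\sigma')\mathbf 1_{\mathcal E}]$. ∎

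In the language of Ref. [19], $\zeta$ is the spectral sample of the posterior partition function.

### C. Selecting the disordered phase

At $K_c$ an ordered droplet costs only its perimeter. The couplings detect such droplets, because

$$E_{K,\lambda}\big[|J_e|^2\,\big|\,\tau\big]=q\lambda+K^2+\lambda^2+2K\lambda\,\mathbf 1[d\tau_e=0].\tag{4}$$

Call a box *$\eta$-normal* if the average of $|J_e|^2$ over its bonds is at most $E|J_e|^2+\eta$.

**Lemma 2.** *Let $F$ be a bounded local function of $(J,\sigma,\sigma',\zeta)$, and fix $k\ge1$ and $\epsilon>0$. Let $\bar F_B$ be the average of the translates of $F$ by $(k\mathbb Z)^2$ that are supported in a box $B$ of side $n$. There are $\eta,c>0$ such that, for large $n$ and all boundary values,*

$$P\big(B\text{ is }\eta\text{-normal},\ |\bar F_B-EF|>\epsilon\ \big|\ \tau_{\partial B}\big)\le e^{-cn^2}.$$

*Proof.* Given $\tau$, all variables are local functions of independent site and bond variables. By concentration, the following two statements hold outside an event of probability $e^{-cn^2}$:

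- $\bar F_B$ is within $\epsilon/2$ of the corresponding average of $f=E[F|\tau]$.
- If $B$ is normal, the density of bonds with $d\tau_e=0$ exceeds its $\pi$-value by at most $C\eta$.

Apply (F4) to $\tau$, treating $k\times k$ tiles as spins. By (F2), $\pi$ is the only Gibbs state whose density of such bonds is at most that of $\pi$. By compactness, for small $\eta$ the rate function is bounded away from zero on the measures with excess density at most $2C\eta$ whose mean of $f$ differs from $EF$ by at least $\epsilon/3$. ∎

**Lemma 3.** *(a) Let $P_n$ be a law of $(J,\sigma,\sigma')$ on a box $B$ of side $n$, with the same $J$-marginal as $P$. Suppose that, given $J$ and the boundary spins, the replicas are independent Gibbs samples for $J$. Then $E_{P_n}\bar F_B\to EF$ for every bounded local $F(J,\sigma,\sigma')$.*

*(b) Under $P$, the replicas are independent given $J$.*

*Proof.* (a) The law $P$ has the same conditional property. Hence $dP_n/dP$ is at most the inverse of the $P$-probability of the boundary spins given $J_B$. Changing the boundary spins affects only the bonds incident to $\partial B$. This inverse is therefore at most $\exp(Cn+C\sum|J_e|)$, with the sum over the bonds of $B$ touching $\partial B$.

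With probability tending to one, that sum is at most $n^{3/2}$ and, by ergodicity, $B$ is normal. The claim follows from Lemma 2, since $e^{Cn^{3/2}-cn^2}\to0$.

(b) Let $\chi$ be a character of finitely many spins, with translates $\chi_x$. Let $u_x$ be the Gibbs mean of $\chi_x$ in $B$ with boundary condition $\sigma_{\partial B}$. Let $u_x'$ be its mean with boundary condition $0$.

Apply (a), with $k=1$ and $F=\chi(\sigma)\overline{\chi(\sigma')}$, to the three pairings of these two boundary conditions. The spatial averages of $E|u_x|^2$, $E[u_x\overline{u'_x}]$ and $E|u'_x|^2$ have the same limit. So the average of $E|u_x-u'_x|^2$ tends to zero.

Now $u_x=E[\chi_x(\sigma)\mid J,\sigma',\sigma\text{ off the interior of }B]$, while $u'_x$ is a function of $J$. Therefore

$$E\big|E[\chi_x(\sigma)|J,\sigma']-E[\chi_x(\sigma)|J]\big|^2\le E|u_x-u'_x|^2.$$

The left side does not depend on $x$, so it vanishes. ∎

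### D. The information carried by a line

Lemma 3 controls local observables. We also need to exclude that a long line of spins carries an extensive amount of information about distant spins in a nonlocal form.

A *cell* is a rectangle $\mathsf c=[0,k]\times[-w,w]$. Let $t$ denote the $k-1$ spins $\sigma_{(1,0)},\dots,\sigma_{(k-1,0)}$ on its midline. Let $p_{\mathsf c}(t)$ be their Gibbs probability given $J$ and $\sigma_{\partial\mathsf c}$.

**Proposition 4.** *For every $\epsilon>0$ there is $w$ such that the following holds for all large $k$. There is a probability distribution $R_{\mathsf c}(t)\ge q^{-k}$, depending only on the couplings in the cell, for which*

$$\iota_{\mathsf c}=\ln\frac{p_{\mathsf c}(t)}{R_{\mathsf c}(t)}\qquad\text{satisfies}\qquad E\,\iota_{\mathsf c}^+\le\epsilon k.$$

The proof is an entropy comparison between two couplings of the replicas. It is given in Appendix A.

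## IV. Stability of the Paramagnet at the Higher Nishimori Point

We now prove Theorem 1. We decompose the posterior correlator according to the blocks visited by the cluster of the origin. Each term depends only on nearby couplings once the spins on a surrounding contour are revealed, so it can be moved back to the line $\lambda=K$ at small cost. There Lemma 1 gains a factor $e^{-c\ell}$ per block of side $\ell$. Revealing the contour could lose $q^{C\ell}$ per block, and Proposition 4 is what removes this loss.

### A. Blocks and constants

The constants are chosen in the following order.

1. Put $\nu=\mu/1200$ and $\alpha=\nu/(1600\ln q)$.
2. Take a cell with $E\iota_{\mathsf c}^+\le\nu k/2000$, with $k\ge50\ln q/\nu$ a multiple of $2w$.
3. Take $\eta$ small enough for the finitely many uses of Lemma 2 below.
4. Take $\ell$ to be a large multiple of $8k$.
5. Take $\delta$ small, and let $K_c-\delta\le K\le K_c$ and $\lambda=K_c+\delta$.

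For fixed $\ell$, the bounds of Lemma 2 in boxes of side $5\ell$ persist under $P_{K,K}$ when $\delta$ is small, by continuity. We work in a free box containing all the blocks below and their neighborhoods.

The blocks are $B_z=\ell z+[0,\ell]^2$, and $B_z^+$ is the concentric box of side $5\ell$. A block is *normal* if $B_z^+$ is $\eta$-normal. It is *crossed* if $\zeta$ connects it to distance $\ell$ from it.

An *animal* $\Gamma$ is a set of $N$ blocks whose union is connected and contains $0$. There are at most $C^N$ animals. Let $\mathcal G_\Gamma$ be the event that at most $\alpha N$ blocks of $\Gamma$ are not normal, and that $\sum|J_e|^2\le C_1\ell^2N$, the sum running over $\bigcup_{z\in\Gamma}B_z^+$. This event depends only on the radii.

**Lemma 5.** *For a suitable $C_1$ and large $N$, the $P_{K,\lambda}$-probability that $\mathcal G_\Gamma$ fails for some animal is at most $Ce^{-N^{1/3}}$.*

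This is proved in Appendix B.

We also need a counting bound. Any set of blocks has a subset, at least $1/36$ of it, whose boxes $B_z^+$ are disjoint. Suppose that a property of $B_z^+$ has probability at most $p$ under every boundary condition. By the Markov property, for $\theta>0$,

$$\Pr(\text{at least }\theta N\text{ blocks of }\Gamma\text{ have the property})\le2^Np^{\theta N/36}.\tag{5}$$

### B. The cost of a long cluster

**Lemma 6.** $P_{K,K}(\mathcal G_\Gamma,\text{ all blocks of }\Gamma\text{ are crossed})\le e^{-4\nu\ell N}$.

*Proof.* Fix a small $\epsilon_1$, and choose $k_0$ with $e^{-\mu k_0}\le\epsilon_1/50$. Consider the vertices of $B_z^+$ at distance at least $k_0$ from its boundary. Call the block *sparse* if at most $\epsilon_1\ell^2$ of them are connected to distance $k_0$. By Lemma 2, a block is normal but not sparse with probability at most $e^{-c\ell^2}$.

Suppose a block is sparse and crossed. Consider the square circuits around it at distances in $(\ell,2\ell-k_0]$. One of them contains at most $2\epsilon_1\ell$ vertices connected to $\partial B_z^+$. Close all bonds at those vertices. The crossing survives, and the concentric box of side $3\ell$ is now disconnected from $\partial B_z^+$.

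By finite energy and a count of preimages, this modification costs a factor at most $\ell\exp(C\epsilon_1\ln(1/\epsilon_1)\ell)$. Given the cluster of $\partial B_z^+$, the remaining configuration has a free law. By (F1) it contains the crossing with probability at most $C\ell e^{-\mu\ell}$. For small $\epsilon_1$, a block is therefore sparse and crossed with probability at most $e^{-\mu\ell/2}$, under any random-cluster boundary condition.

On the event in the lemma, at least $N/2$ blocks are normal and crossed. So at least $N/4$ are normal but not sparse, or at least $N/4$ are sparse and crossed. Equation (5) gives the bound $2^{N+1}e^{-\mu\ell N/288}$, which suffices. ∎

### C. Finding an uninformative contour

Let $D$ be the union of the blocks of $\Gamma$, and put $\mathcal C_0=D$. For $1\le j\le M=\ell/(8w)$, let $\mathcal C_j$ be the set of vertices at distance $2wj$ from $D$. Let $\mathcal C_*$ be the set at distance $\ell/2$. Then $|\mathcal C_j|\le6\ell N$ for $j\ge1$, and $|\mathcal C_*|\le8\ell N$.

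Under $\langle\cdot\rangle_J$, the spins on $\mathcal C_0,\mathcal C_1,\dots,\mathcal C_M,\mathcal C_*$ form a Markov chain. Its transition probabilities $p_j$ do not involve the couplings in $D$.

Consider the translates of the cell by $k\mathbb Z\times2w\mathbb Z$, together with their reflections in the diagonal. Each $\mathcal C_j$ with $j\ge1$ consists of at most $4N$ straight pieces. Keep the cells whose midline lies on such a piece, at distance at least $4w$ from its ends. The kept cells have disjoint interiors, and each interior meets the contours only in its own midline. The number of vertices of $\mathcal C_j$ outside these interiors is at most

$$6\ell N/k+8N(k+4w+1)\le\frac{\nu\ell N}{4\ln q}.$$

Let $R_j$ be the product of the $R_{\mathsf c}$ along $\mathcal C_j$ and of the uniform law on the leftover spins. Define

$$L_j=\ln\frac{p_j(\sigma_{\mathcal C_j}|\sigma_{\mathcal C_{j-1}})}{R_j(\sigma_{\mathcal C_j})},\qquad T=\min\{j\le M:\ L_j\le\nu\ell N\},$$

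with $T=\infty$ if there is no such $j$.

**Lemma 7.** $P_{K,K}(\mathcal G_\Gamma,\ T=\infty)\le e^{-c\ell^2N}$, *with $c>0$ independent of $\ell$.*

*Proof.* Put $e^\Xi=\prod_jp_j/\prod_{\mathsf c}p_{\mathsf c}$, the second product running over the kept cells. Then

$$\sum_jL_j\le\Xi+\sum_{\mathsf c}\iota_{\mathsf c}^++\tfrac14\nu\ell NM.$$

Condition on $J$ and on the spins outside the cell interiors. The midlines are then independent with laws $p_{\mathsf c}$. The conditional mean of $e^\Xi$ is the sum of $\prod_jp_j$ over midline values, which is at most one.

Hence, outside an event of probability $e^{-\nu\ell NM/4}$, the event $T=\infty$ implies

$$\sum_{\mathsf c}\iota_{\mathsf c}^+\ge\frac{\nu\ell^2N}{16w}.\tag{6}$$

Each $B_z^+$ contains at most $25\ell^2/(kw)$ cells, kept or not. Call the block *leaky* if their sum of $\iota^+_{\mathsf c}$ exceeds $\nu\ell^2/(32w)$. The $P$-mean of this sum is at most $\nu\ell^2/(80w)$. By Lemma 2, a block is normal and leaky with probability at most $e^{-c\ell^2}$.

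The sum never exceeds $25\ell^2\ln q/w$, and every kept cell lies in some $B_z^+$ with $z\in\Gamma$. So Eq. (6) forces at least $2\alpha N$ leaky blocks. On $\mathcal G_\Gamma$, at least $\alpha N$ of them are normal. Now apply Eq. (5). ∎

### D. Proof of Theorem 1

Let $N$ be large and $|y|\ge(N+5)\ell$. Put $O=\omega_0\omega_y^{-1}$.

*1. Decomposition.* Explore the cluster of $0$ in a bond configuration as follows. At each step, read the bonds of the first unread block, in a fixed order, that contains a vertex of the cluster found so far. Let $\mathcal E_\Gamma$ be the event that the first $N$ blocks read form $\Gamma$. It depends only on the bonds of $D$, and it implies that every block of $\Gamma$ is crossed.

The events $\mathcal E_\Gamma$ are disjoint. Outside their union, the cluster of $0$ meets fewer than $N$ blocks and misses $y$. For such a configuration, shifting all spins of that cluster preserves $\prod_ef_e^{\zeta_e}$ and rotates $O$, so the configuration contributes zero. Thus

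$$\langle O\rangle_J=\sum_\Gamma\langle O\,\Pi_{\mathcal E_\Gamma}\rangle_J.$$

The contour $\mathcal C_*$ separates $D$ from $y$. By the Markov property,

$$|\langle O\,\Pi_{\mathcal E_\Gamma}\rangle_J|\le S_\Gamma:=\sum_s\big|\langle\omega_0\Pi_{\mathcal E_\Gamma}\mathbf 1[\sigma_{\mathcal C_*}=s]\rangle_J\big|.$$

Since $|\langle O\rangle_J|\le1$, Lemma 5 gives

$$Q(0,y)\le Ce^{-N^{1/3}}+\sum_\Gamma E_{K,\lambda}[\mathbf 1_{\mathcal G_\Gamma}S_\Gamma].\tag{7}$$

*2. Return to the higher Nishimori line.* Each summand is the expectation of $\mathbf 1_{\mathcal G_\Gamma}|\langle\omega_0\Pi_{\mathcal E_\Gamma}\mid\sigma_{\mathcal C_*}\rangle_J|$. This function does not involve $K$ or $\lambda$, and it uses only the couplings in $\bigcup_{z\in\Gamma}B_z^+$.

The law of $(\sigma,\sigma')$ does not depend on $\lambda$. Given the spins, the densities of $J_e$ at strengths $\lambda$ and $K$ have ratio at most $\exp(C\delta(1+|J_e|^2))$. On $\mathcal G_\Gamma$ the product of these ratios is at most $e^{C\delta\ell^2N}\le e^N$. Hence

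$$E_{K,\lambda}[\mathbf 1_{\mathcal G_\Gamma}S_\Gamma]\le e^NE_{K,K}[\mathbf 1_{\mathcal G_\Gamma}S_\Gamma].\tag{8}$$

*3. Summing over the revealed spins.* All expectations in this step are under $P_{K,K}$. For $j\in\{1,\dots,M,\infty\}$, let $h_{j,s}(\sigma_D)$ be the probability of $\{T=j,\ \sigma_{\mathcal C_*}=s\}$ given $J$ and $\sigma_D$. It does not involve the couplings in $D$, and

$$S_\Gamma\le\sum_{j,s}|\langle\omega_0\Pi_{\mathcal E_\Gamma}h_{j,s}\rangle_J|.$$

For finite $j$, the definition of $T$ gives $h_{j,s}\le e^{\nu\ell N}\rho_j(s)$. Here $\rho_j$ is the law obtained by drawing $\sigma_{\mathcal C_j}$ from $R_j$ and running the chain to $\mathcal C_*$. It depends neither on $\sigma_D$ nor on the couplings in $D$.

Apply the Cauchy-Schwarz inequality, and then Lemma 1 with $h=\mathbf 1_{\mathcal G_\Gamma}h_{j,s}/\sqrt{\rho_j(s)}$:

$$E\big[\mathbf 1_{\mathcal G_\Gamma}|\langle\omega_0\Pi_{\mathcal E_\Gamma}h_{j,s}\rangle_J|\big]\le e^{\nu\ell N}\sqrt{E[\rho_j(s)]}\,\sqrt{E[\rho_j(s)\mathbf 1_{\mathcal G_\Gamma}\mathbf 1_{\mathcal E_\Gamma}]}.$$

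Sum over $s$, using Cauchy-Schwarz again and $\sum_s\rho_j(s)=1$. By Lemma 6 the result is at most $e^{\nu\ell N}e^{-2\nu\ell N}$.

For $j=\infty$, use $h=\mathbf 1_{\mathcal G_\Gamma}h_{\infty,s}\le1$ in Lemma 1. By Lemma 7, each $s$ contributes at most $e^{-c\ell^2N/2}$. Altogether,

$$E_{K,K}[\mathbf 1_{\mathcal G_\Gamma}S_\Gamma]\le Me^{-\nu\ell N}+q^{8\ell N}e^{-c\ell^2N/2}.$$

For large $\ell$ this outweighs both the factor $e^N$ in Eq. (8) and the number of animals. The sum in Eq. (7) is then at most $e^{-N}$. Take $N=\lfloor|y|/\ell\rfloor-5$ and apply the two reductions of Sec. II A. Theorem 1 follows, with $\delta/q$ in place of $\delta$. ∎

## V. The Phase Diagram at Large $q$

Put $\Theta=\sqrt{\ln q}$. By monotonicity it suffices to take $\sqrt\lambda=\Theta\mp C_0$. In this section $A$ denotes absolute constants.

### A. The paramagnet: proof of Theorem 2(a)

Work in a free box, and reveal the Edwards-Sokal configuration of the measured spins. Take the bounding rectangles of its clusters with at least one bond, and keep those maximal under inclusion. The *islands* are the connected components of their union, together with the remaining single vertices. Reveal also the relative spins within each island.

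This extra information can only increase $Q$. It leaves one independent uniform phase per island, and we write $E_\sigma$ for the average over these phases.

Let $E_0$ be the law of pure noise, under which the $m_e(g)$ are independent $N(0,\lambda)$ variables. The likelihood ratio of a bond is $\Lambda_e=e^{m_e(d\sigma_e)-\lambda/2}$. With $O=\omega_x\omega_y^{-1}$, the mean modulus of the posterior correlator equals $E_0|E_\sigma[O\prod_e\Lambda_e]|$. The product runs over bonds joining different islands.

Expand $\Lambda_e=1+(\Lambda_e-1)$. Group the terms by the connected graph $\gamma$ of islands and chosen bonds that contains $x$. The group vanishes unless $\gamma$ also contains $y$. The bonds not touching $\gamma$ resum to an independent nonnegative factor of mean one. So the mean modulus is at most

$$\sum_\gamma E_0|W_\gamma|,\qquad W_\gamma=E_\sigma\Big[O\prod_{e\in\gamma}(\Lambda_e-1)\Big].$$

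Let $\gamma$ have $n$ bonds and $v$ islands. Consider the following linear map on functions of $n$ independent $N(0,\lambda)$ variables. Center the function in each variable, evaluate it at $(m_e(d\sigma_e))_{e\in\gamma}$, multiply by $O$, and apply $E_\sigma$.

Its $L^1$ norm is at most $2^n$. Its $L^2$ norm is at most $q^{-(v-1)/2}$, because two spin configurations give orthogonal terms unless their differences agree on all of $\gamma$. By Riesz-Thorin interpolation, its $L^p$ norm is at most $2^nq^{-(v-1)(1-1/p)}$ for $1\le p\le2$.

Choose $p=\Theta/(\Theta-C_0)$ and use $\|\Lambda_e\|_p=e^{(p-1)\lambda/2}$. This gives

$$E_0|W_\gamma|\le2^n\,e^{nC_0(\Theta-C_0)/2}\,e^{-C_0\Theta(v-1)}.$$

Let $d_1,d_2,\dots$ be the longer sides of the rectangles in the islands of $\gamma$. At most $8d_i$ bonds leave the $i$th rectangle, so $2n\le4v+8\sum d_i$. Hence

$$E_0|W_\gamma|\le e^{C_0\Theta}\,(2e^{-C_0^2/2})^n\prod_ie^{2C_0\Theta d_i}.$$

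Now average over the revealed configuration. Distinct rectangles belong to distinct clusters, and conditioning on one cluster leaves a free measure. By (F1), prescribed rectangles occur with probability at most $\prod_i(d_i+1)^2q^{-d_i/3}$. For large $q$, a prescribed collection of bonds and rectangles of size $S=n+\sum d_i$ therefore contributes at most $e^{C_0\Theta}(2e^{-C_0^2/2})^S$.

Maximal rectangles that intersect have intersecting boundaries. So the bonds and rectangle boundaries form a connected lattice graph with at most $4S$ bonds, within distance $S$ of $x$. There are at most $A^S$ choices for this graph, the bonds of $\gamma$ within it, and the corners and side lengths of the rectangles. Finally, $S\ge|x-y|$. Summing over $S$ proves (a) when $C_0$ is large. ∎

### B. The learned phase: proof of Theorem 2(b)

Take a box of side $L\gg|x-y|$ centered at $x$, and let $\hat\sigma$ maximize $\sum_em_e(d\hat\sigma_e)$ there. Split the bonds with $d\hat\sigma_e\ne d\sigma_e$ into components, two bonds being adjacent if they share a plaquette.

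The restriction of $d(\hat\sigma-\sigma)$ to a component $\gamma$ is curl-free, hence a gradient, and can be subtracted from $d\hat\sigma$. By maximality,

$$\sum_{e\in\gamma}m_e(d\hat\sigma_e)\ge\sum_{e\in\gamma}m_e(d\sigma_e).\tag{9}$$

Let $\gamma$ have $n$ bonds and touch $v$ plaquettes. The number of curl-free fields supported on $\gamma$ is $q^{n-v}$ if $\gamma$ contains a boundary bond, and $q^{n-v+1}$ otherwise. Count bonds against plaquettes in each row and column. This gives $n\le2v+n/L$ in the first case, since only a full row or column has a surplus bond, and $n\le2v-2$ in the second. So there are at most $q^{n/2+n/2L}$ such fields.

Fix $\sigma$ and $\gamma$. The right side of Eq. (9) is $N(n\lambda,n\lambda)$, and each candidate for the left side is $N(0,n\lambda)$. Compare both with $n\sqrt\lambda(\Theta+C_0/2)$. For large $L$, Eq. (9) holds for some candidate with probability at most

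$$e^{-nC_0^2/8}+q^{n/2+n/2L}e^{-n(\Theta+C_0/2)^2/2}\le2e^{-nC_0^2/8}.$$

If $\hat\sigma_x-\hat\sigma_y\ne\sigma_x-\sigma_y$, some component separates $x$ from $y$. A separating component with $n$ bonds comes within distance $n$ of $x$ or $y$, so there are at most $A^n$ possibilities. For large $C_0$ the error probability is at most $0.1$.

The estimate $\hat O$ of $O$ has modulus one and is a function of the record. Therefore $Q(x,y)\ge|E[O\hat O^*]|^2\ge0.8^2>1/2$. ∎

## VI. Discussion and Outlook

For $q\ge5$, the boundary between the paramagnet and the ferromagnet passes through the higher Nishimori point without meeting a third phase there. Reference [1] observes that all moments are ordered on the line $\beta=\beta_c$ when $q>4$. That observation applies to the ordered states. In the coexisting disordered state, Theorem 1 shows that all positive moments of $|\langle\omega_x\omega_y^{-1}\rangle_{\vec m}|$ decay, up to and beyond $\Delta=\beta_c$.

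The factor of two has a simple reading. At large $q$ each spin carries entropy $\ln q$ and owns two bonds, each of which supplies information $\lambda/2$. Learning thus requires $\lambda\simeq\ln q$. The two-replica weight orders already at $\lambda\simeq\frac12\ln q$, through couplings that are atypical of the disordered state.

Several questions remain. We have not proved multicriticality for $q\le4$, and we have not treated the discrete protocol or the coherent information studied in Ref. [1]. The margin $\delta$ in Theorem 1 is not explicit. The exponent $1/3$ comes from our treatment of ordered droplets, and we expect exponential decay. We also expect the learning transition for $q\ge5$ to end on the first-order line at a critical endpoint of ordinary Nishimori type.

## Appendix A: Proof of Proposition 4

Write $\sigma_I$ for the spins in a set $I$ of rows. Write $J_{\le y}$ and $J_{\ge y}$ for the couplings with both ends at height at most $y$ and at least $y$, respectively.

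For a horizontally stationary process $Y$ and a horizontally invariant $\sigma$-field $\mathcal F$, let

$$\mathsf h(Y|\mathcal F)=\lim_n\tfrac1nH(Y_1,\dots,Y_n|\mathcal F)=H(Y_0|Y_{<0},\mathcal F).$$

These rates obey the chain rule and are continuous along increasing $\sigma$-fields. Conditioning on a second process in the columns $1,\dots,n$ only gives the same limit as conditioning on all of it. For couplings, $H$ is differential entropy. It is finite because, given the spins, the couplings are independent Gaussians with bounded means.

Put $\mathsf i(A;B)=\mathsf h(A|J)+\mathsf h(B|J)-\mathsf h(A,B|J)$, and fix $\epsilon>0$.

*1. Choice of a distance $v$.* The quantity

$$e(n,v)=\mathsf h(\sigma_{[-n,0]}|J_{\le v})-\mathsf h(\sigma_{[-n,0]}|J_{\le v+1})$$

is a mutual information rate, so it is nonnegative and nondecreasing in $n$. Given the boundary spins of a rectangle, its interior spins depend only on its own couplings. Hence $\sum_{v\ge0}e(n,v)\le2\ln q$. It follows that $\sup_ne(n,v)$ is summable in $v$. For large $v$, therefore,

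$$\mathsf h(\sigma_{[-n,0]}|J_{\le v})\le\mathsf h(\sigma_{[-n,0]}|J)+\epsilon\qquad\text{for all }n.\tag{A1}$$

The mirror image of this bound also holds.

Next, by (F3), for large $v$ there is a field $\tilde\tau$, independent across distance $v$, with $H(\tau_x|\tilde\tau_x)\le\epsilon/4$. Let $S_\pm$ be rectangles of length $n$ and fixed height, at vertical distance $v$, and let $X=(J,\sigma,\sigma')$. The construction of $P$ and the Markov property of $\tau$ give

$$I(X_{S_-};X_{S_+})\le I(\tau_{\partial S_-};\tau_{\partial S_+})\le\epsilon n+O(1).\tag{A2}$$

Fix $v$ satisfying both bounds.

*2. Two couplings of the replicas.* For $w$ large and $0\le r\le w-3v$, put

$$A_-=\sigma_{[-w,r]},\quad A_+=\sigma_{[r+3v,w]},\quad U_-=\sigma_{\{-w,0\}},\quad U_+=\sigma_{\{w\}}.$$

Let $\mathbf A_\pm$ denote both replicas on the rows of $A_\pm$, and let $\mathbf A=(\mathbf A_-,\mathbf A_+)$. Put $J_-=J_{\le r+v}$ and $J_+=J_{\ge r+2v}$. Let $Y$ be the remaining strip of couplings.

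Define $P'$ by drawing $(J,U_-,U_+)$ from $P$ and then drawing two conditionally independent copies of $\sigma$. Under $P'$ the replicas agree on three rows, and each of them has the same joint law with $J$ as under $P$. For either law, the chain rule gives

$$\mathsf I:=\mathsf h(\mathbf A|J_-,J_+)-\mathsf h(\mathbf A|J)=\mathsf h(Y|J_-,J_+)-\mathsf h(Y|J_-,J_+,\mathbf A).\tag{A3}$$

Under $P$, apply Eq. (A2), and let first the length and then the height of the rectangles grow. This gives

$$\mathsf h(\mathbf A|J_-,J_+)\ge\mathsf h(\mathbf A_-|J)+\mathsf h(\mathbf A_+|J)-\epsilon.$$

By Lemma 3(b), two-replica entropies given $J$ are twice the single-replica ones. Hence

$$\mathsf I_P\ge2\,\mathsf i(A_-;A_+)-\epsilon.\tag{A4}$$

Under $P'$, the shared rows are counted once. Subadditivity and Eq. (A1) give

$$\mathsf h_{P'}(\mathbf A_\pm|J_\pm)\le2\mathsf h(A_\pm|J_\pm)-\mathsf h(U_\pm|J_\pm)\le2\mathsf h(A_\pm|J)-\mathsf h(U_\pm|J)+2\epsilon.$$

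By construction, $\mathsf h_{P'}(\mathbf A|J)=2\mathsf h(A_-,A_+|J)-\mathsf h(U_-,U_+|J)$. Hence

$$\mathsf I_{P'}\le2\,\mathsf i(A_-;A_+)-\mathsf i(U_-;U_+)+4\epsilon.\tag{A5}$$

*3. Comparison.* The term $\mathsf h(Y|J_-,J_+)$ in Eq. (A3) is the same for both laws. Under $P$, the last term is unchanged if we condition only on the data in the rows $[r,r+3v]$. This is the Markov property in a long rectangle, whose two short sides carry bounded entropy.

So there is a finite window $\mathcal W$, consisting of such data and of earlier columns of $Y$, for which $F=-\ln p(Y_0|\mathcal W)$ satisfies

$$EF\le\mathsf h_P(Y|J_-,J_+,\mathbf A)+\epsilon.$$

Here $p$ is the conditional density under $P$. Up to translation, $F$ depends on neither $r$ nor $w$.

The density $p$ is a mixture of Gaussians with bounded means, so $|F|\le C(1+|Y_0|^2)$. The $J$-marginals of $P$ and $P'$ agree, so Lemma 3(a) extends to $F$ by truncation. Apply it to $P'$ in the box $[0,w]^2$. For large $w$, horizontal stationarity yields an $r$ with $E_{P'}F\le EF+\epsilon$.

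Positivity of relative entropy gives $\mathsf h_{P'}(Y|J_-,J_+,\mathbf A)\le E_{P'}F$. For this $r$, therefore, $\mathsf I_{P'}\ge\mathsf I_P-2\epsilon$. Together with Eqs. (A4) and (A5),

$$\mathsf i(\sigma_{\{-w,0\}};\sigma_{\{w\}})\le7\epsilon\qquad\text{for all large }w.\tag{A6}$$

*4. Passage to a cell.* Let $\mathsf h_0=\mathsf h(\sigma_{\{0\}}|J)$. Equation (A6) also bounds the information between two rows at distance $w$. The three rows therefore have joint rate at least $3\mathsf h_0-14\epsilon$, and so

$$\mathsf h(\sigma_{\{0\}}|J,\sigma_{\{-w,w\}})\ge\mathsf h_0-14\epsilon.$$

Allowing for the short sides of the cell,

$$H(t|J,\sigma_{\partial\mathsf c})\ge(k-1)(\mathsf h_0-14\epsilon)-4w\ln q.$$

On the other hand, $H(t|J_{\mathsf c})\le k(\mathsf h_0+2\epsilon)$ if $w$ and then $k$ are large.

Let $R_{\mathsf c}$ be the equal mixture of $P(t|J_{\mathsf c})$ and the uniform law. Then $R_{\mathsf c}\ge q^{-k}$ and $E\iota_{\mathsf c}\le16\epsilon k+O(w)$. Also $E\iota_{\mathsf c}^-\le Ee^{-\iota_{\mathsf c}}=1$. Thus $E\iota_{\mathsf c}^+\le17\epsilon k$ for large $k$. Since $\epsilon$ was arbitrary, the proposition follows. ∎

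## Appendix B: Proof of Lemma 5

Given $\tau$, the variables $|J_e|^2$ are independent and have a uniformly bounded exponential moment. For large $C_1$, the bound on $\sum|J_e|^2$ fails for a given animal with probability at most $e^{-\ell^2N}$. A union bound disposes of this condition.

For the other condition we use the dyadic counting familiar from greedy lattice animals [20]. Couple $\tau$ to an ordinary Edwards-Sokal configuration, independent of $J$ given $\tau$. Let $d_z$ be the least integer $d\ge1$ such that $B_z^+$ is not connected to distance $d\ell$ from it. Let $S(z,d)$ be $B_z^+$ enlarged by $d\ell$.

We claim that for disjoint squares $S(z_i,d_i)$,

$$P_{K,\lambda}(z_i\text{ is not normal and }d_{z_i}=d_i\text{ for all }i)\le\prod_i\rho^{d_i},\tag{B1}$$

where $\rho\to0$ as $\ell\to\infty$, provided that $\delta$ is small compared with $\eta$.

To prove this, reveal in turn the clusters meeting each $B_{z_i}^+$, their colors, and the radii in $B_{z_i}^+$. On the event in question these clusters lie inside $S(z_i,d_i)$. What remains has a free law, dominated by $\phi$.

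- If $d_i\ge2$, the conditional probability is at most $C\ell e^{-\mu(d_i-1)\ell}$ by (F1).
- If $d_i=1$, use Eq. (4) and the law of large numbers given $\tau$. Up to an event of vanishing probability, a block that is not normal has a density of open bonds in $B_z^+$ exceeding that of $\phi$ by a fixed amount. This event is increasing, and its $\phi$-probability tends to zero by ergodicity.

This proves Eq. (B1).

Now suppose that an animal has more than $\alpha N$ blocks that are not normal. By the Vitali covering lemma, some of their squares $S(z,d_z)$ are disjoint and cover all these blocks when tripled. A tripled square has side at most $21d_z\ell$, so the selected squares satisfy $\sum d_z^2\ge\alpha N/441$. Hence, for some $j\ge0$, at least

$$n_j=\Big\lceil\frac{\alpha N}{3600\cdot4^j(j+1)^2}\Big\rceil$$

of them have $2^j\le d_z<2^{j+1}$.

Any $n$ blocks of an animal can be ordered along a path from the origin of length at most $3N$ in block units. There are at most $(CN/n)^{2n}$ such sequences. By Eq. (B1), for small $\rho$ the probability in question is at most

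$$\sum_{j\ge0}\Big[\Big(\frac{C\,4^j(j+1)^2}{\alpha}\Big)^2\,2\rho^{2^j}\Big]^{n_j}\le\sum_{j\ge0}e^{-2^{j+1}n_j}.$$

For large $N$ we have $2^jn_j\ge\max(2^j,N^{1/3})$ for every $j$. The sum is therefore at most $Ce^{-N^{1/3}}$. ∎

## References

[1] R. A. Patil, M. Pütz, R. Mukherjee, G.-Y. Zhu, S. Trebst, and A. W. W. Ludwig, *Learning Potts Models and $\mathbb Z_3$ Toric Codes: Higher and Ordinary Nishimori Criticality*, arXiv:2608.20268.

[2] M. Pütz, S. J. Garratt, H. Nishimori, S. Trebst, and G.-Y. Zhu, Phys. Rev. Lett. **136**, 190402 (2026).

[3] A. Nahum and J. L. Jacobsen, Phys. Rev. B **112**, 235113 (2025).

[4] R. A. Patil, M. Pütz, S. Trebst, G.-Y. Zhu, and A. W. W. Ludwig, arXiv:2604.06324.

[5] K. J. Wiese, A. Das, and A. Nahum, arXiv:2604.23346.

[6] P. Le Doussal and A. B. Harris, Phys. Rev. Lett. **61**, 625 (1988).

[7] H. Ebisu and M. Honda, arXiv:2611.06154.

[8] E. Abbe, L. Massoulié, A. Montanari, A. Sly, and N. Srivastava, *Group Synchronization on Grids*, arXiv:1706.08561.

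[9] E. Abbe and E. Boix-Adserà, arXiv:1806.03227; Y. Polyanskiy and Y. Wu, arXiv:1806.04195.

[10] H. Nishimori and K. Nemoto, J. Phys. Soc. Jpn. **71**, 1198 (2002); R. Mukherjee and S. Trebst, arXiv:2607.18374.

[11] B. Derrida, Phys. Rev. B **24**, 2613 (1981).

[12] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra, arXiv:1609.05573.

[13] G. Grimmett, *The Random-Cluster Model* (Springer, 2006).

[14] H. Duminil-Copin, M. Gagnebin, M. Harel, I. Manolescu, and V. Tassion, Ann. Sci. Éc. Norm. Supér. **54**, 1363 (2021), arXiv:1611.09877, Theorem 1.2.

[15] A. Glazman and I. Manolescu, Probab. Math. Phys. **4**, 209 (2023), arXiv:2106.02403, Theorem 1.2.

[16] O. Häggström, J. Jonasson, and R. Lyons, Bernoulli **8**, 275 (2002).

[17] H.-O. Georgii, *Gibbs Measures and Phase Transitions*, 2nd ed. (De Gruyter, 2011), Chapter 15.

[18] H. Nishimori, Phys. Rev. E **110**, 064108 (2024).

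[19] I. Benjamini, G. Kalai, and O. Schramm, Publ. Math. IHÉS **90**, 5 (1999); C. Garban, G. Pete, and O. Schramm, Acta Math. **205**, 19 (2010).

[20] J. T. Cox, A. Gandolfi, P. S. Griffin, and H. Kesten, Ann. Appl. Probab. **3**, 1151 (1993).
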